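# An Explicit Purchasing Threshold for Mean-Reverting Items, with a Sharp Uniform Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

An item with a mean-reverting price must be bought before a deadline and stored until then at a convex holding cost. Dourban and Yedidsion proved that an increasing threshold function is optimal, and computed it by a backward recursion of multivariate normal integrals. We give explicit formulas for this threshold and for the optimal expected cost, in terms of the root of one scalar equation. Their error bound has an absolute constant, valid for every horizon, reverting rate, volatility, review interval and convex holding cost, and its order cannot be improved. The formulas therefore cover nearly independent prices, continuous review, and the whole transition between them. Without holding cost we also find the exact asymptotic effect of autocorrelation on the threshold, including its constant.

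## 1 Introduction

This paper concerns a buyer who needs an item at a known date and watches its price fluctuate around a long-run level. A utility that must secure fuel before winter is a typical example. An early purchase incurs storage costs and gives up later opportunities, while a late one risks a poor price at the deadline. The buyer needs to know how far below its long-run level the price must fall before waiting stops being worthwhile.

Random prices were studied in inventory control by Kalymon [8] in the Markovian case, by Golabi [6] in the independent case, and by Berling and Martínez-de-Albéniz [1] under continuous review. The closest work is that of Dourban and Yedidsion [4], whose model we use. For a Gaussian $AR(1)$ price they prove that the optimal policy has a single threshold in each period, and that the threshold increases in time. It is explicit only in the last period. Each earlier value is found from all the later ones by a binary search, using normal integrals whose dimension grows with the horizon.

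In the optimal stopping literature, Christensen, Irle and Novikov [2] treat $AR(1)$ sequences over a discounted infinite horizon. Kitapbayev and Leung [10] characterize finite-horizon boundaries for mean-reverting diffusions by integral equations. Long horizons were analyzed by Kennedy and Kertz [9] for independent observations; see Faller and Rüschendorf [5] for observation costs. Kühne and Rüschendorf [11, 12] treat dependent sequences whose extremes converge to a Poisson or a cluster process. These are limit theorems. For Gaussian tails at a level of $z$ standard deviations they resolve the value to $o(1/z)$, and they do not provide error bounds uniform in the dependence.

Several of our ingredients come from the theory of level crossings. We use the identities of Spitzer [15], and our function $Q$ is a rescaling of Siegmund's overshoot function [14]. The expected maximum of a random walk appears as a threshold correction in Darling, Liggett and Taylor [3]. Hsing, Hüsler and Reiss [7] describe the clustering of Gaussian extremes as the correlation tends to one. The exponent in our Theorem 2 is the one Rootzén [13] found for maxima of normal sequences.

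Our main result, Theorem 1, locates the threshold that [4] shows to exist. A scalar equation defines a level $z$. In units of the stationary standard deviation, we obtain the optimal cost with error $O(z^{-3})$. We obtain the threshold with the same error, plus a term proportional to the current holding rate. For linear holding costs and $z>2$ that term can be dropped. The constants depend on no parameter, and $z^{-3}$ is the exact order. The proof compares the price near the threshold with a random walk. Of the later thresholds it uses only their monotonicity, which is why the bound survives as the review interval shrinks.

Section 2 presents the model and Section 3 proves the main result. Section 4 treats linear costs, continuous review, the effect of autocorrelation, and sharpness.

## 2 Model

The price is observed at times $t_n=n\,dt$, $0\le n\le N$, and follows

$$X_{t_{n+1}}=\theta+(1-K\,dt)(X_{t_n}-\theta)+\sigma\varepsilon_{n+1},$$

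with $\sigma>0$ and independent $\varepsilon_n\sim N(0,dt)$. We assume $0<K\,dt<1$. This is the range in which the continuation value increases with the price, as the argument in [4] requires, and it includes every regularly sampled Ornstein–Uhlenbeck process.

The item must be bought by $T=t_N$. A purchase at time $t_n$ costs $X_{t_n}+dt\sum_{i=n}^{N-1}h_{t_i}$. The holding cost is convex, meaning that $h_{t_i}\ge0$ is nonincreasing in $i$. Let $V(x,t_n)$ be the minimal expected cost given $X_{t_n}=x$. Let $\bar V(t_n)$ be its average under the stationary law of the price.

Put

$$\delta=K\,dt,\qquad a=1-\delta,\qquad s=\sqrt{1-a^2},\qquad r=\frac{\delta}{s}=\sqrt{\frac{1-a}{1+a}},\qquad \varsigma=\frac{\sigma\sqrt{dt}}{s}.$$

Thus $\varsigma$ is the stationary standard deviation. The standardized discount $Y=(\theta-X)/\varsigma$ satisfies $Y_{k+1}=aY_k+s\xi_{k+1}$ with independent standard normal $\xi_k$. Its transition operator $Pf(y)=Ef(ay+s\xi)$ preserves the law of a standard normal variable $Z$.

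We index time by the number $m=N-n$ of remaining periods, and set

$$c_j=h_{t_{N-j}}\,dt/\varsigma,\qquad H_j=c_1+\dots+c_j,\qquad H_0=0.$$

Then $0\le c_1\le c_2\le\cdots$ and $c_m/\delta=h_{t_n}/(K\varsigma)$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $L(y)=\int_y^\infty\bar\Phi=\phi(y)-y\bar\Phi(y)$. We use the standard bounds

$$y\le\phi(y)/\bar\Phi(y)\le y+1/y,\qquad y>0.\tag{1}$$

Except in Section 4.1, $C$ and all constants in $O(\cdot)$ are absolute. They may change from line to line.

## 3 Dynamic Programming based solution

With $y=(\theta-x)/\varsigma$, Bellman's equation gives $V(x,t_n)=\theta+\varsigma H_m-\varsigma v_m(y)$, where

$$v_0(y)=y,\qquad v_m(y)=\max\{y,\;c_m+Pv_{m-1}(y)\}.$$

By induction $v_m$ is convex and nondecreasing. Write $v_m(y)=y+u_m(y)$. Then $u_0=0$ and

$$u_m=F_m^+,\qquad F_m(y)=c_m-\delta y+Pu_{m-1}(y).\tag{2}$$

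The next lemma recovers the threshold theorem of [4], together with a formula for the slope of $F_m$ that we need later.

**Lemma 1** *Each $F_m$ has a unique zero $\beta_m$. We have $F_{m+1}>F_m$ and $c_1/\delta=\beta_1<\beta_2<\cdots$. With $\beta_0=-\infty$ and $\tau_m=\min\{k\ge1:Y_k\ge\beta_{m-k}\}$,*

$$p_m(y):=-F_m'(y)=1-E_y\,a^{\tau_m}\in[\delta,1].\tag{3}$$

*It is optimal to buy at time $t_n$ when the price is at most $b(t_n)=\theta-\varsigma\beta_m$, and to wait otherwise.*

**Proof.** For $m=1$ we have $F_1=c_1-\delta y$ and $\tau_1=1$. If (3) holds for $m$, then $F_m$ has a unique zero, and differentiating (2) gives

$$p_{m+1}=\delta+aP\big(p_m\mathbf 1_{(-\infty,\beta_m)}\big).$$

Conditioning on $Y_1$ shows that this is (3) for $m+1$. Finally, $F_{m+1}-F_m=c_{m+1}-c_m+P(u_m-u_{m-1})$ is positive by induction. ∎

**Definition 1** *Mean Premium and Mean Gain*

The Mean Premium is $A_m=Eu_m(Z)=Ev_m(Z)$, and the Mean Gain is $G_m=EF_m(Z)^-$.

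By Fubini's theorem and (3),

$$A_m=\int_{-\infty}^{\beta_m}p_m\Phi\le\beta_m+1,\qquad G_m=\int_{\beta_m}^\infty p_m\bar\Phi\in[\delta L(\beta_m),\,L(\beta_m)].\tag{4}$$

Taking expectations in (2) gives $A_m-G_m=c_m+A_{m-1}$. Therefore

$$W_m:=A_m-H_m=G_1+\dots+G_m,\qquad \bar V(t_n)=\theta-\varsigma W_m.\tag{5}$$

Also, $F_m(y)+\delta y$ equals $\delta\beta_m$ at $y=\beta_m$ and tends to $c_m$ as $y\to\infty$. Hence

$$\int_{\beta_m}^\infty(p_m-\delta)=\delta\beta_m-c_m.\tag{6}$$

### 3.1 Mean Premium and Mean Gain calculation

Near a level $\beta>0$, the discount moves almost like the random walk $S_k=\sum_{i\le k}(s\xi_i-\delta\beta)$. Let $M=\max_{k\ge0}S_k$.

**Definition 2** *Crossing Rate and Expected Rise*

The Crossing Rate is $\Lambda(\beta)=Q(\beta)\bar\Phi(\beta)$ and the Expected Rise is $\mu(\beta)$, where

$$Q(\beta)=\exp\Big\{-2\sum_{k\ge1}\frac{\bar\Phi(r\beta\sqrt k)}{k}\Big\},\qquad \mu(\beta)=s\sum_{k\ge1}\frac{L(r\beta\sqrt k)}{\sqrt k}.$$

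Spitzer's identities [15] state that

$$\Pr(M=0)=\exp\Big\{-\sum_{k\ge1}\frac{\Pr(S_k>0)}k\Big\},\qquad E\max_{0\le k\le i}S_k=\sum_{k=1}^{i}\frac{ES_k^+}{k}.$$

So $Q(\beta)=\Pr(M=0)^2$ and $\mu(\beta)=EM$.

Let $\Gamma$ be independent of the $\xi_k$, with $\Pr(\Gamma\ge k)=a^k$ for integers $k\ge0$. Set

$$M_a=\max_{0\le k\le\Gamma}S_k,\qquad U=\big(\max_{k\ge1}S_k\big)^-,\qquad \omega=r\beta,\qquad\gamma=\frac{2\beta}{1+a}.$$

Note that $\delta\beta^2/2\le\omega^2\le\delta\beta^2$, that $\gamma\ge\beta$, and that $\gamma S_1\sim N(-2\omega^2,4\omega^2)$.

**Lemma 2** *For every $\beta>0$:*

1. $\Pr(M>w)\le e^{-\omega^2/2-\gamma w/2}$ *for* $w\ge0$.
2. $EU=\delta\beta$ *and* $Ee^{-\gamma U}=1-Q$.
3. $\min\{1,\omega^2\}/C\le Q\le2\omega^2$*, and* $Q\sim2\omega^2$ *as* $\omega\to0$.
4. $-\beta-1/\beta\le(\log\Lambda)'\le-\beta+2/\beta$*,* $\;-\beta^{-2}\le\mu'\le0$*, and* $0\le\mu\le1/\beta$.
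5. $0\le\mu-EM_a\le C\beta^{-3}$.

**Proof.** *Property 1.* Stop the martingale $e^{\gamma S_k/2+k\omega^2/2}$ when the walk first exceeds $w$. This takes at least one step.

*Property 2.* We have $\max_{k\ge1}S_k=S_1+M'$, where $M'$ is distributed as $M$ and independent of $S_1$. Its positive part is $M$, so $EU=-ES_1=\delta\beta$.

Next, split according to the time $k\ge1$ at which this maximum is attained. The steps after $k$ contribute a factor $\Pr(M=0)$. If the maximum is negative, reversing the first $k$ steps turns $k$ into the first time $\kappa$ at which the walk is negative. Thus

$$1-Ee^{-\gamma U}=\Pr(M=0)\,(1-Ee^{\gamma S_\kappa}).$$

The likelihood ratio $e^{\gamma S_k}$ reverses the drift, so $Ee^{\gamma S_\kappa}=\Pr(M>0)$.

*Property 3.* As a function of $\omega$,

$$0\le\frac{d\log Q}{d\omega}=2\sum_{k\ge1}\frac{\phi(\omega\sqrt k)}{\sqrt k}\le2\int_0^\infty\frac{\phi(\omega\sqrt w)}{\sqrt w}\,dw=\frac2\omega.\tag{7}$$

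So $Q$ increases and $Q/\omega^2$ decreases, which gives the lower bound. Property 2 gives $0\le2\omega^2-Q\le E(\gamma U)^2$. Since $U\le|S_1|$, the Cauchy–Schwarz inequality bounds the last term by $(E\gamma U)^{1/2}(E|\gamma S_1|^3)^{1/2}$. This is $O(\omega^{5/2})$ as $\omega\to0$.

*Property 4.* The first claim follows from (1) and (7). Also,

$$0\le-\mu'=\delta\sum_{k\ge1}\bar\Phi(\omega\sqrt k)\le\delta\int_0^\infty\bar\Phi(\omega\sqrt w)\,dw=\frac{\delta}{2\omega^2}\le\beta^{-2}.$$

Integrate, using $\mu(\infty)=0$.

*Property 5.* We have $EM_a=\sum_k a^kES_k^+/k$. Since $1-a^k\le k\delta$ and $wL(w)\le Ce^{-w^2/4}$ for $w\ge0$,

$$0\le\mu-EM_a\le\delta s\sum_{k\ge1}\sqrt k\,L(\omega\sqrt k)\le\frac{C\delta s}{\omega^3}=\frac{C(1+a)^2}{\beta^3}.\qquad∎$$

The key step is that the current threshold almost determines both $A_m$ and $G_m$, whatever the horizon.

**Lemma 3** *If $\beta=\beta_m\ge4$, then:*

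1. $-C\beta^{-3}-14\,c_m/\delta\;\le\;A_m-(\beta-\mu(\beta))\;\le\;C\beta^{-3}$.
2. $1-C\beta^{-2}-C\beta\,c_m/\delta\;\le\;\beta G_m/\Lambda(\beta)\;\le\;1+C\beta^{-2}$.

**Proof.** The proof is given in Appendix 1. ∎

### 3.2 Threshold Function

Fix $m=N-n\ge1$ and let $R(y)=\sum_{j=0}^m e^{-yH_j}$. By Lemma 2,

$$(\log(\Lambda R))'(y)\le-y/2\qquad\text{for }y\ge2.\tag{8}$$

**Definition 3** *Attainable Level*

The Attainable Level $z$ is the unique root in $[2,\infty)$ of

$$\Lambda(z)\sum_{j=0}^m e^{-zH_j}=1.\tag{9}$$

If there is no such root, we set $z=2$.

Informally, $z$ is the discount, net of holding cost, that the buyer can expect to meet in one more separate episode before the deadline.

**Theorem 1** *There is an absolute constant $C$ such that, for all parameters of the model, all convex holding costs and all $n<N$,*

$$\Big|\,b(t_n)-\theta+\varsigma\big[z+H_m-\mu(z)+\mu(z+H_m)\big]\Big|\le C\Big(\frac{\varsigma}{z^3}+\frac{h_{t_n}}K\Big),\tag{10}$$

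$$\Big|\,\bar V(t_n)-\theta+\varsigma\big[z-\mu(z)\big]\Big|\le C\,\frac{\varsigma}{z^3}.\tag{11}$$

**Proof.** Convexity gives $H_j\ge2H_{\lfloor j/2\rfloor}$. Hence, for $y>0$,

$$R(y/2)\le2R(y),\qquad\text{and so}\qquad\sum_{j=0}^m H_j^k e^{-yH_j}\le Cy^{-k}R(y)\quad(k=1,2).\tag{12}$$

Let $\lambda_0$ be a large absolute constant and take any $\lambda\ge\max\{W_m,\lambda_0\}$. Put

$$\lambda'=\lambda+\mu(\lambda),\qquad\ell=\Lambda(\lambda'),\qquad D_j=\lambda-W_j\ge0,\qquad\pi_j=\lambda e^{-\lambda D_j}G_j.$$

We compare $\pi_j$ with $\ell e^{-\lambda H_j}$ and then sum over $j\le m$.

*Step 1: a single period.* Define $\Psi$ by $\Psi(\beta-\mu(\beta))=\log(\Lambda(\beta)/\beta)$ for $\beta\ge2$. Property 4 of Lemma 2 gives $\Psi'(y)=-y+O(1/y)$ and $\lambda'-\mu(\lambda')=\lambda+O(\lambda^{-3})$. Therefore, for $w\ge-2$,

$$\Psi(\lambda+w)=\log(\ell/\lambda)-\lambda w-w^2/2+O(|w|/\lambda+\lambda^{-2}).\tag{13}$$

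Suppose $D_j\le1$. Since $A_j=\lambda+H_j-D_j$, eq. (4) gives $\beta_j\ge\lambda-2$. By Lemma 3, $\beta_j-\mu(\beta_j)=\lambda+w$ with $w\ge H_j-D_j-C\lambda^{-3}$. As $-w^2/2+O(|w|/\lambda)\le C\lambda^{-2}$, Lemma 3 and (13) give

$$\pi_j\le(1+C\lambda^{-2})\,\ell e^{-\lambda H_j}\qquad\text{if }D_j\le1.\tag{14}$$

Call $j$ *regular* if $D_j\le1$, $H_j\le1/2$ and $c_j\le\delta\lambda^{-3}$. For regular $j$, Lemma 3 gives $w=H_j-D_j+O(\lambda^{-3})$ and $G_j=(1+O(\lambda^{-2}))e^{\Psi(\lambda+w)}$. So

$$\ell e^{-\lambda H_j}\le\pi_j\big(1+C(\lambda^{-2}+D_j^2+H_j^2)\big)\qquad\text{if }j\text{ is regular}.\tag{15}$$

*Step 2: the regular periods.* If $D_j\le1$, then $D_{j-1}-D_j=G_j\le L(\lambda-2)\le\lambda^{-3}$. Hence

$$e^{-\lambda^{-2}}\pi_j\le\int_{D_j}^{D_{j-1}}\lambda e^{-\lambda w}\,dw\le\pi_j.\tag{16}$$

These intervals do not overlap. Summing over the indices with $D_j\le1$ gives $\sum\pi_j\le1+C\lambda^{-2}$ and $\sum\pi_jD_j^2\le C\lambda^{-2}$. By (12) and (14), also $\sum\pi_jH_j^2\le C\lambda^{-2}\ell R(\lambda)$. Thus (15) yields

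$$\sum_{j\text{ regular}}\ell e^{-\lambda H_j}\le1+C\lambda^{-2}(1+\ell R(\lambda)).\tag{17}$$

*Step 3: the other periods.* By Lemma 2, $\ell\le\Lambda(\lambda)\le2\delta\lambda^2\bar\Phi(\lambda)$. This bounds the contribution of $j=0$ to $\ell R(\lambda)$. The other irregular indices fall into three groups.

- Those with $H_j>1/2$ contribute at most $2e^{-\lambda/4}\ell R(\lambda)$, by (12).
- Among those with $c_j>\delta\lambda^{-3}$, the $k$-th has $H_j\ge k\delta\lambda^{-3}$. They contribute at most $\ell\lambda^2/\delta\le2\lambda^4\bar\Phi(\lambda)$.
- The rest have $D_j>1$, $H_j\le1/2$ and $c_j\le\delta\lambda^{-3}$. Then $A_j<\lambda-1/2$, so $\beta_j\le\lambda-1/4$ by Lemma 3. By (4), $G_j\ge\delta L(\lambda-1/4)$. Since $\sum G_j\le\lambda$, these indices contribute at most $\ell\lambda/(\delta L(\lambda-1/4))=O(\lambda^4e^{-\lambda/4})$.

Together,

$$\sum_{j\text{ not regular}}\ell e^{-\lambda H_j}\le C\lambda^{-2}(1+\ell R(\lambda)).\tag{18}$$

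*Step 4: the cost.* If $W_m<\lambda_0$, choose $\lambda=\lambda_0+1$. No index is regular, so (18) gives $\Lambda(\lambda')R(\lambda')\le\ell R(\lambda)<1$. Hence $z\le\lambda'$. Both $z$ and $W_m$ are bounded, and (11) follows from (5).

Otherwise choose $\lambda=W_m$. The intervals in (16) then cover $[0,1]$, so (14) gives $\ell R(\lambda)\ge1-C\lambda^{-2}$. Eqs. (17) and (18) give $\ell R(\lambda)\le1+C\lambda^{-2}$. By (12) and $\mu(\lambda)\le1/\lambda$, we have $R(\lambda')=(1+O(\lambda^{-2}))R(\lambda)$.

Thus $\Lambda(\lambda')R(\lambda')=1+O(\lambda^{-2})$, and (8) implies $z=\lambda'+O(\lambda^{-3})$. It follows that

$$W_m=z-\mu(z)+O(z^{-3}),\tag{19}$$

which is (11).

*Step 5: the threshold.* If $\beta_m<4$, then $H_m+W_m\le5$ by (4). So $H_m$ and $z$ are bounded, and (10) holds.

If $\beta_m\ge4$, then $\beta_m\ge W_m-1$ and (19) give $\beta_m\ge z/C$. Lemma 3 and (19) now give

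$$\beta_m=z+H_m-\mu(z)+\mu(\beta_m)+O(z^{-3}+c_m/\delta).$$

In particular $\beta_m-(z+H_m)=O(1/z+c_m/\delta)$. Since $|\mu'(y)|\le y^{-2}$, we may replace $\mu(\beta_m)$ by $\mu(z+H_m)$ within the same error. This is (10). ∎

## 4 Threshold Properties

The term $h_{t_n}/K$ cannot be removed from (10) in general. For $m=1$ we have $z=2$ and $H_1=c_1$, while $\beta_1=c_1/\delta$. It can be removed for linear holding costs once $z>2$.

**Corollary 1** *If $h_{t_i}$ is constant and $z>2$, the right side of (10) may be replaced by $C\varsigma z^{-3}$.*

**Proof.** We may assume $c_j=c>0$. Then $1=\Lambda(z)R(z)\le1/2+\Lambda(z)/(zc)$. Since $\Lambda(z)\le2\delta z^2\bar\Phi(z)$, we get $c/\delta\le4\phi(z)$. ∎

Because the constant in Theorem 1 does not depend on $dt$, the result passes to continuous review.

**Corollary 2** *Let $dX=K(\theta-X)\,dt+\sigma\,dB$, allow a purchase at any time up to $T$, and let the holding rate $h\ge0$ be continuous and nonincreasing. Put $\varsigma=\sigma/\sqrt{2K}$ and $H(w)=\varsigma^{-1}\int_{T-w}^Th$. For $t<T$, let $z\ge2$ solve*

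$$Kz^2\bar\Phi(z)\int_0^{T-t}e^{-zH(w)}\,dw=1,$$

*with $z=2$ if there is no such root. Then $\bar V(t)=\theta-\varsigma(z-1/z)+O(\varsigma z^{-3})$, and*

$$b(t)=\theta-\varsigma\Big[z+H(T-t)-\frac1z+\frac1{z+H(T-t)}\Big]+O\Big(\frac\varsigma{z^3}+\frac{h(t)}K\Big).$$

**Proof.** Restrict purchases to a grid of $2^k$ equal steps of length $\Delta$ in $[t,T]$. This is the model of Section 2 with $a=e^{-K\Delta}$, the same $\varsigma$, and $H_j=H(j\Delta)$.

As $k\to\infty$, the value functions decrease to the continuous-review one. Indeed, any stopping time can be rounded up to the grid, and the paths are continuous with $E\sup|X|<\infty$. So the regions where waiting is strictly better increase to the continuous-review region, and the thresholds converge.

Lemma 2 gives $Q(\beta)/\delta\to\beta^2$. Riemann sums give $\mu(\beta)\to(4/\beta)\int_0^\infty L=1/\beta$ and $\delta R(\beta)\to K\int_0^{T-t}e^{-\beta H}$. The limit of $\Lambda R$ is strictly decreasing on $[2,\infty)$, so the Attainable Levels converge. Finally $c_m/\delta\to h(t)/(K\varsigma)$, and we pass to the limit in Theorem 1. ∎

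### 4.1 Threshold function properties without holding cost

In this section $h=0$ and $a\in(0,1)$ is fixed. Limits are taken as $m\to\infty$, and constants may depend on $a$.

For independent prices with the same stationary law, the standardized thresholds obey the classical recursion $\beta_1^\circ=0$, $\beta^\circ_{m+1}=\beta^\circ_m+L(\beta^\circ_m)$. The next theorem shows exactly how much autocorrelation changes them.

**Theorem 2** *With $r^2=(1-a)/(1+a)$,*

$$\beta_m^\circ-\beta_m\sim\frac{1+a^2}{2a}\,\eta_m,\qquad\text{where}\qquad\eta_m=\frac{s\,(4\pi\log m)^{r^2/2}}{2\sqrt{2\pi}\;r^2\,m^{r^2}\log m}.$$

**Proof.** Clearly $\beta_m^\circ\to\infty$. The expansion $\bar\Phi(y)=\phi(y)(y^{-1}-y^{-3}+3y^{-5}+O(y^{-7}))$ gives

$$\frac1{\bar\Phi(y+L(y))}-\frac1{\bar\Phi(y)}=1-y^{-2}+O(y^{-4}).$$

Summing along the recursion, we get first $(\beta_m^\circ)^2\sim2\log m$, and then

$$m\bar\Phi(\beta_m^\circ)=1+\frac{1+o(1)}{2\log m}.\tag{20}$$

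Write $\beta=\beta_m$. Since $Q(z)\to1$, Theorem 1 gives $m\bar\Phi(\beta)\to1$. This has two consequences. First, $sL(r\beta)\sim s\phi(r\beta)/(r\beta)^2\sim\eta_m$. Second, $\beta'=\beta_{m-\lfloor\sqrt m\rfloor}$ satisfies $\beta-\beta'=o(1/\beta)$.

Let $q(y)=E_ya^{\tau_m}$, $I=\int_{-\infty}^\beta q\Phi$ and $J=\int_\beta^\infty q\bar\Phi$. By (3)–(5),

$$A_m-A_{m-1}=L(\beta)-J,\qquad A_{m-1}=\beta-I+J.\tag{21}$$

Separating the event $\tau_m=1$ gives

$$q(y)=a\bar\Phi\Big(\frac{\beta_{m-1}-ay}{s}\Big)+\tilde q(y),\qquad0\le\tilde q(y)\le\sum_{k\ge2}a^k\Pr\nolimits_y(Y_k\ge\beta')+a^{\sqrt m}.$$

Put $r_2^2=(1-a^2)/(1+a^2)>r^2$. Given $Y_0=y$, we have $Y_k\sim N(a^ky,1-a^{2k})$. So $\tilde q(y)=O(e^{-r_2^2\beta^2/2})$ uniformly for $y\le\beta$, and $\tilde q$ contributes $o(\eta_m)$ to $I$.

For $J$, use $\bar\Phi\le\phi$ on $[\beta,\infty)$. Under the stationary law, for $k\ge2$,

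$$\Pr(Y_0+Y_k\ge2\beta')\le e^{-\beta'^2/(1+a^2)}=O\big(e^{-(1+r_2^2)\beta^2/2}\big).$$

Hence $\tilde q$ contributes $o(\eta_m/m)$ to $J$.

The integral of the first term of $q$ over $(-\infty,\beta)$ is $sL((\beta_{m-1}-a\beta)/s)\sim\eta_m$. The part below $\beta/2$ is $o(\eta_m)$, and $\Phi\to1$ uniformly on the rest. Thus $I\sim\eta_m$.

In $J$, substitute $y=\beta+w/\beta$ and divide the main integrand by $a\bar\Phi(r\beta)\bar\Phi(\beta)$. The quotient tends to $e^{aw/(1+a)}e^{-w}$. By log-concavity of $\bar\Phi$ and (1), it is at most $Ce^{-w/3}$ for large $m$. Dominated convergence and $(1+a)r=s$ give

$$J\sim a(1+a)\bar\Phi(r\beta)\bar\Phi(\beta)/\beta\sim a\eta_m/m.$$

Now (21) yields $\beta_m-A_{m-1}\sim\eta_m$. Since $L'=-\bar\Phi$, it also yields

$$A_m=A_{m-1}+L(A_{m-1})-(1+a+o(1))\,\eta_m/m.$$

Subtract this from the recursion for $\beta^\circ$, and set $e_m=(\beta_m^\circ-A_{m-1})/\eta_m$. Between $A_{m-1}$ and $\beta_m^\circ$ we have $\bar\Phi\sim1/m$. Also $\eta_m/\eta_{m+1}=1+(r^2+o(1))/m$. Therefore

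$$e_{m+1}=\Big(1-\frac{1-r^2+o(1)}m\Big)e_m+\frac{1+a+o(1)}m.$$

As $\sum1/m$ diverges, $e_m\to(1+a)/(1-r^2)=(1+a)^2/(2a)$. Subtracting $(\beta_m-A_{m-1})/\eta_m\to1$ proves the theorem. ∎

**Corollary 3** *The order $z^{-3}$ in both (10) and (11) is exact. For $h=0$ and every fixed $a$,*

$$z-\beta_m\sim z^{-3}\qquad\text{and}\qquad z-\mu(z)-W_m\sim z^{-3}.$$

**Proof.** By Property 1 of Lemma 2, $1-Q(z)$ and $\mu(z)$ are $o(z^{-3})$. So $m\bar\Phi(z)=1+o(z^{-2})$, and comparison with (20) gives $z-\beta_m^\circ\sim z^{-3}$. By Theorem 2 and (21), both $\beta_m$ and $W_m=A_m$ equal $\beta_m^\circ+O(\eta_m)$. Finally, $\eta_m=o(z^{-3})$. ∎

## 5 Conclusion

The optimal threshold and the optimal cost for a mean-reverting price are determined by the scalar equation (9), up to an error of sharp order. Autocorrelation enters through two explicit functions. The factor $Q$ counts a run of low prices as a single opportunity, and $\mu$ measures the benefit of waiting within such a run. The same formulas hold at every review frequency. We have not computed the absolute constant, and the estimates are informative when $z$ is large. Close to the deadline, the recursion of [4] remains the appropriate tool.

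**Appendix 1** *Proof of Lemma 3.*

Write $\beta=\beta_m\ge4$, $c=c_m$, $\mu=\mu(\beta)$ and $Q=Q(\beta)$. Since $\delta\le2\omega^2/\beta^2$,

$$\delta e^{-\omega^2/4}\le C\beta^{-2}\min\{1,\omega^2\}\le C\beta^{-2}Q.\tag{22}$$

*Comparison with the walk.* Start $Y$ at $\beta+w$, with $w$ real, and drive $Y$ and $S$ by the same $\xi_k$. Then $Y_1-\beta=aw+S_1$. While $Y$ is below $\beta$, its increments are at least those of $S$.

On $\{\tau_m>k\}$, Lemma 1 gives $Y_1,\dots,Y_k<\beta$. Hence $aw+S_i<0$ for $1\le i\le k$. By (3), $p_m=\Pr(\tau_m>\Gamma)$, so

$$p_m(\beta+w)\le\delta+a\Pr(S_1+M_a'<-aw).\tag{23}$$

Here $M_a'$ is distributed as $M_a$ and independent of $S_1$.

For $w<0$ the right side equals $\Pr(M_a<a|w|)\le\Pr(M_a<|w|)$. Integrating gives

$$v_m(y)\le E\max\{y,\beta-M_a\}\le\beta-EM_a+E(y+M-\beta)^+\qquad\text{for all }y.$$

By Property 1 of Lemma 2, both $E(M-\beta/8)^+$ and $E(Z+M-\beta)^+\le L(\beta/2)+E(M-\beta/2)^+$ are $O(\beta^{-3})$. Property 5 then gives

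$$A_m\le\beta-\mu+C\beta^{-3},\qquad v_m(7\beta/8)\le\beta-\mu+C\beta^{-3}.\tag{24}$$

*Lower bound for the Mean Premium.* We build a barrier from the three functions

$$g_0(y)=E\max\{y,\beta-M\},\qquad\psi(y)=\big(1-e^{\beta(y-\beta)/4}\big)^+,\qquad\chi(y)=\min\{(\beta-y)^+,\beta\}.$$

Let $y=\beta-w$ with $0\le w\le\beta/4$.

We have $g_0(\beta-w)=\beta-\mu+E(M-w)^+$. Since $M=(S_1+M')^+$ and $Y_1=\beta-aw+S_1$, it follows that $Pg_0(y)=g_0(\beta-aw)$. On our range $\omega^2/4\ge\delta\gamma w/2$. So Lemma 2 and (22) give

$$\begin{aligned}Pg_0(y)-g_0(y)&=\int_{aw}^w\Pr(M>w')\,dw'\le\delta w\,e^{-\omega^2/2-a\gamma w/2}\\&\le\delta w\,e^{-\omega^2/4-\beta w/2}\le C\beta^{-3}\min\{1,\omega^2\}\,e^{-\beta w/4}.\end{aligned}$$

Next, $y\ge3\beta/4$ and $s^2\le2\delta$ give

$$P\psi(y)-\psi(y)\ge e^{-\beta w/4}\big(1-e^{-\delta\beta y/4+\beta^2s^2/32}\big)\ge e^{-\beta w/4}\big(1-e^{-\omega^2/8}\big).$$

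Finally, $E_yY_1^-\le\delta$. For $a\le1/2$ this holds because $E_yY_1^-\le\phi(0)<1/2$. For $a>1/2$ it follows from $Y_1^-\le(Y_1-ay)^2/(4ay)$. Therefore

$$P\chi(y)-\chi(y)\ge\delta y-E_yY_1^-\ge\delta\beta/2.$$

For a large absolute constant $C_1$, the function

$$g=g_0-C_1\beta^{-3}\psi-\frac{2c}{\delta\beta}\,\chi$$

thus satisfies $c+Pg<g$ on $[3\beta/4,\beta]$. On the same interval $v_m=c+Pv_{m-1}\le c+Pv_m$. So $d=v_m-g$ satisfies $d<Pd$ there, and $d=0$ on $[\beta,\infty)$.

If $d\le0$ on $(-\infty,3\beta/4]$, then $d$ attains its global maximum in $[3\beta/4,\beta]$, which contradicts $d<Pd$. So $v_m>g$ at some point of $(-\infty,3\beta/4]$. As $v_m$ is nondecreasing,

$$v_m(3\beta/4)\ge\inf g\ge\beta-\mu-C_1\beta^{-3}-2c/\delta.$$

Jensen's inequality, convexity and (24) now give

$$A_m\ge v_m(0)\ge7v_m(3\beta/4)-6v_m(7\beta/8)\ge\beta-\mu-C\beta^{-3}-14c/\delta.$$

Together with (24), this proves Property 1.

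*The Mean Gain.* For $w>0$ put

$$f(w)=p_m(\beta+w)-\delta,\qquad f_0(w)=a\Pr(U>aw),\qquad f_1(w)=a\Pr(S_1+M_a'<-aw).$$

We have $f\le f_1$ by (23), and $f_0\le f_1$ because $M_a\le M$. By (6) and Lemma 2, $\int f=\delta\beta-c$ and $\int f_0=\delta\beta$. Since $EM_a=aE(S_1+M_a')^+$,

$$\int f_1=E(S_1+M_a')^-=\delta\beta+\delta E(S_1+M_a')^+\le\delta\beta+\delta\mu.$$

By (4), these facts imply

$$-(c+\delta\mu)\bar\Phi(\beta)\le G_m-\int_0^\infty(\delta+f_0(w))\,\bar\Phi(\beta+w)\,dw\le\delta\mu\,\bar\Phi(\beta).\tag{25}$$

From (1),

$$0\le e^{-\beta w}-\frac{\bar\Phi(\beta+w)}{\bar\Phi(\beta)}\le\Big(\frac{w^2}2+\frac w\beta\Big)e^{-\beta w}\le C\beta^{-2}e^{-\beta w/2}.$$

Since $f_0$ is nonincreasing, $\int(\delta+f_0)e^{-\beta w/2}\le2\int(\delta+f_0)e^{-\beta w}$. The integral in (25) therefore equals $(1+O(\beta^{-2}))\,\tilde Q\,\bar\Phi(\beta)/\beta$, where

$$\tilde Q=\beta\int_0^\infty(\delta+f_0(w))e^{-\beta w}\,dw=1-aEe^{-\beta U/a}.$$

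We have $\beta/a=\gamma+\gamma\delta/(2a)$. So Lemma 2 gives

$$0\le\tilde Q-Q\le\delta E\big[(1+\gamma U/2)e^{-\gamma U}\big]\le\delta Ee^{-\gamma U/2}\le\delta\sqrt{1-Q}\le2\delta e^{-\omega^2/4},$$

where the last step uses $1-Q\le2\Pr(M>0)$. By (22), $\tilde Q=(1+O(\beta^{-2}))Q$.

It remains to bound the errors in (25). Property 1 of Lemma 2 and (22) give $\beta\delta\mu\le2\delta e^{-\omega^2/2}\le C\beta^{-2}Q$. Property 3 gives $Q\ge\delta/C$, so $\beta c\le C(\beta c/\delta)Q$. Multiplying (25) by $\beta/\Lambda(\beta)$ proves Property 2 of Lemma 3. ∎
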